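\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{The complete positivity principle\\ for a linear Gaussian field.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tilt an arbitrary probability measure on the unit ball of $\Reals^N$ by a linear Gaussian field of strength $v$ and draw $n$ independent replicas. We prove that, as $v\to\infty$ with $n$ fixed, their overlap matrix is with high probability close to a Gram matrix of vectors with nonnegative coordinates, uniformly in the dimension and in the measure. For $n=2$ this is Talagrand's positivity principle with only the first order term of the perturbation. For $n\geq 5$ it is strictly stronger than nonnegativity of all the overlaps. On the sphere there is no other universal constraint: every completely positive matrix with unit diagonal can be approximated with probability bounded away from zero. It follows that the support of a stochastically stable random overlap structure embeds in the positive cone of an $L^2$ space. The proof gives no explicit rate in $v$.
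\end{abstract}

\section{Introduction.}

Let $\nu$ be a probability measure on the unit ball of $\Reals^N$ and let $g$ be a standard Gaussian vector in $\Reals^N$. For $v\geq 0$ define a random probability measure $\nu_v$ by
\begin{equation}
\frac{d\nu_v}{d\nu}(z)=\frac{e^{v g\cdot z}}{\int e^{v g\cdot z'}d\nu(z')}.
\label{tilt}
\end{equation}
Given $g$, let $z^1,z^2,\ldots$ be independent samples (replicas) from $\nu_v$, and let
$$
R^n=(z^l\cdot z^{l'})_{l,l'\leq n}
$$
be their overlap matrix. Any Gibbs measure on a finite set with a Gaussian Hamiltonian can be written in the form (\ref{tilt}). We determine which matrices $R^n$ can be observed when $v$ is large and nothing is assumed about $\nu$.

A matrix is called \emph{completely positive} if it is the Gram matrix of vectors in $\Reals_+^d$ for some $d$. Such $n\times n$ matrices form a closed convex cone $\CP_n$, see \cite{BS}. Distances between matrices will be measured in the maximum norm $\|\cdot\|$. Our main result is the following.

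\begin{theorem}\label{Th1}{\rm (Complete positivity principle)}
For any $n\geq 2$ and $\eps>0$ there exists $v_0=v_0(n,\eps)$ such that, for all $v\geq v_0$, all $N$ and all probability measures $\nu$ on the unit ball of $\Reals^N$,
\begin{equation}
\e\,\nu_v^{\otimes n}\bigl\{\dist(R^n,\CP_n)>\eps\bigr\}\leq\eps.
\label{main}
\end{equation}
\end{theorem}

For measures on the sphere, no completely positive matrix can be excluded.

\begin{theorem}\label{Th2}
Let $Q\in\CP_n$ have unit diagonal and let $\eps>0$. There exists $c>0$ such that for every $v\geq 0$ one can find $N$ and a finitely supported probability measure $\nu$ on the unit sphere of $\Reals^N$ with
$$
\e\,\nu_v^{\otimes n}\bigl\{\|R^n-Q\|\leq\eps\bigr\}\geq c.
$$
\end{theorem}

Thus a continuous function of $R^n$ is asymptotically nonnegative in probability, uniformly over measures on spheres, if and only if it is nonnegative on the completely positive matrices with unit diagonal.

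Talagrand (Section 6.6 in \cite{SG}) showed that the overlap in the Sherrington--Kirkpatrick model becomes essentially nonnegative after one adds small $p$-spin terms of all orders with random coefficients. These terms enforce the Ghirlanda--Guerra identities \cite{GG} for all functions of the overlap. Panchenko \cite{P07} observed that the argument is uniform over measures on the sphere, and asked whether the linear term alone is enough. That question is the case $n=2$ of (\ref{main}). For certain mixed $p$-spin models, nonnegativity without a perturbation can be derived from the Parisi formula, see \cite{Chen}.

The full Ghirlanda--Guerra identities also imply ultrametricity \cite{P13}, but a linear field does not \cite{ArC}. Theorems \ref{Th1} and \ref{Th2} identify the constraint that takes its place. For $n\leq 4$, a positive semidefinite matrix with nonnegative entries is completely positive. This fails for $n\geq 5$ (see \cite{BS}), and remark (i) below shows that the difference can be large.

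The result has a consequence for random overlap structures. Let $G$ be a random probability measure on the unit ball of $\ell^2$ and let $g(z)$ be an independent centered Gaussian process with covariance $z\cdot z'$. Following \cite{AC,ArC}, we call $G$ \emph{stochastically stable} if, for every $v>0$, replacing $G$ by the probability measure proportional to $e^{vg(z)-v^2|z|^2/2}dG(z)$ does not change the law of the overlap array of the replicas. Arguin and Chatterjee \cite{ArC} raised the problem of characterizing such measures and proved that the support is either a point or infinite-dimensional. Arguin and Aizenman \cite{AA} proved ultrametricity for finitely many overlap values, assuming invariance under infinitely many powers of the covariance. Under the linear field alone, we find which configurations can occur.

\begin{theorem}\label{Th3}
If $G$ is stochastically stable then, almost surely, there is a map preserving scalar products from the support of $G$ to the nonnegative functions in $L^2(\rho)$, for some finite measure $\rho$. Conversely, for any $Q\in\CP_n$ with unit diagonal and any $\eps>0$, there is a stochastically stable $G$ on the unit sphere of $\ell^2$ with $\e\, G^{\otimes n}\{\|R^n-Q\|\leq\eps\}>0$.
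\end{theorem}

{\it Example (Gaussian Hamiltonians).}
Let $H_N$ be a centered Gaussian process on a finite set, with covariance $s_N c_N(\sigma,\sigma')$, where $c_N(\sigma,\sigma)\leq 1$ and $s_N\to\infty$. Consider the Gibbs measure proportional to $w_N(\sigma)e^{H_N(\sigma)}$, where the weights $w_N$ are arbitrary and independent of $H_N$. Write $c_N(\sigma,\sigma')=z(\sigma)\cdot z(\sigma')$ and apply Theorem \ref{Th1} conditionally on $w_N$ with $v=\sqrt{s_N}$. We get that the distance from $(c_N(\sigma^l,\sigma^{l'}))_{l,l'\leq n}$ to $\CP_n$ tends to zero in probability.

This covers the edge overlap in the Gaussian Edwards--Anderson model, in any dimension, at any fixed positive finite temperature and with boundary conditions independent of the couplings. It also covers the site overlap of any Ising model in an independent Gaussian random field of fixed nonzero strength. No perturbation and no averaging over parameters is needed. \qed

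\medskip
When the field has a fixed strength per site, it does not have to be Gaussian.

\begin{corollary}\label{Cor1}
Let $(h_i)$ be i.i.d.\ with a density $f$ of finite Fisher information, that is, $\sqrt f\in H^1(\Reals)$. Let $\mu_N$ be any probability measures on $[-1,1]^N$, and let $\sigma^1,\ldots,\sigma^n$ be replicas from the measure proportional to $\exp(\sum_{i\leq N}h_i\sigma_i)\,d\mu_N(\sigma)$. Then the distance from $(N^{-1}\sigma^l\cdot\sigma^{l'})_{l,l'\leq n}$ to $\CP_n$ tends to zero in probability as $N\to\infty$.
\end{corollary}

{\it General remarks.}
(i) Take a graph on $\{1,\ldots,n\}$ with clique number $\omega$. By the Motzkin--Straus theorem \cite{MS}, every $R\in\CP_n$ satisfies
$$
\sum_{l\sim l'}R_{l,l'}\leq\Bigl(1-\frac1\omega\Bigr)\sum_{l,l'}R_{l,l'},
$$
where both sums are over ordered pairs. Suppose that the graph is $d$-regular and triangle-free, and that unit replicas have overlap $q$ along its edges and overlap zero otherwise. Then Theorem \ref{Th1} forces $q\leq 1/d$ in the limit. Nonnegativity and positive semidefiniteness allow $q=0.618\ldots$ for the pentagon, and $q$ of order $d^{-1/2}$ for the graphs in \cite{Alon}.

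(ii) Our proof uses compactness and gives no bound on $v_0$. Also, Theorem \ref{Th3} describes the possible overlap matrices of stochastically stable measures but does not classify their laws.

\medskip
{\it Sketch of the proof.}
We reverse the conditioning and look at the field given the replicas. Write $vg$ as the endpoint of a Brownian motion. Given the replicas with indices in a finite set $S$, the Brownian motion acquires a drift. On a suitable time scale this drift is a constant vector $a_S$, and what remains is close to Gaussian noise in the sense of entropy. For example, in the random energy model at low temperature, $a_S$ is a multiple of the sum of the distinct states among $(z^l)_{l\in S}$. In general the vectors $a_S$ have the following properties.

Consider vectors $a_S$ in a Hilbert space, indexed by the finite sets $S\subset\mathbb N$, with $a_\emptyset=0$ and $|a_S|\leq 2\,\#S$. Let $\B_n$ be the closed convex hull of $\{a_S:\#S\leq n\}$. We call the family \emph{admissible} if
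\begin{itemize}
\item[(A)] for all $S\subset S'$ and all $X$ we have $(a_{S'}-a_S)\cdot a_X\geq 0$, with equality if $X\subset S$;
\item[(B)] for all $j,n\geq 1$ and all sets $S_1,\ldots,S_j$ of size at most $n$,
$$
a_{S_1}+\cdots+a_{S_j}-a_{S_1\cup\cdots\cup S_j}\in j\B_n.
$$
\end{itemize}
Property (A) holds because subtracting $a_{S'}-a_S$ from the drift is almost undetectable, so it cannot make any replica much more likely. Property (B) is a vector form of the subadditivity of entropy.

\begin{theorem}\label{Th4}
Let $v_k\to\infty$ and let $\nu^k$ be random purely atomic probability measures on the unit balls of $\Reals^{N_k}$, independent of $g$. Suppose that the expected Shannon entropy of $(\nu^k)_{v_k}$ is bounded in $k$. Then, along a subsequence, the overlap array converges in law to the Gram array of a random sequence $(z^l)$ in a Hilbert space. Almost surely, there exist an admissible family $(a_S)$ and a vector $r$ in this space such that
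\begin{itemize}
\item[\rm (C)] $r$ is orthogonal to all the vectors $a_{\{l\}}$, and each $z^l-r$ lies in the closed convex cone that they generate.
\end{itemize}
\end{theorem}

The entropy assumption will be removed by a Poisson construction. The rest of the argument is deterministic.

\begin{theorem}\label{Th5}
If $(a_S)$ is admissible, then any finitely many vectors in the closed convex cone generated by the $a_S$ have a completely positive Gram matrix.
\end{theorem}

To prove this, we construct a chain of orthogonal projections that preserve the cone. Applied to one vector $a_Z$, their increments give an orthogonal system on which the whole cone has nonnegative coordinates. The main work is to refine the chain until this system nearly spans the given vectors.

The identity between entropy and drift that we use goes back to F\"ollmer, see \cite{Lehec}. The choice of a good time scale is in the spirit of stochastic localization \cite{Eldan,EM}. Conditioning the disorder on the sampled configuration is used, for a different purpose, in \cite{BM}. Our projections are modelled on balayage in classical potential theory \cite{Landkof}. A finite-dimensional precedent for Theorem \ref{Th5} is the complete positivity of the vertex Gram matrices of a nonobtuse simplex, see \cite{BC}.

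\section{Proofs.}

\subsection{The drift given the replicas.}

In this subsection we work under the assumptions of Theorem \ref{Th4} and mostly omit the index $k$. Let $G=\nu_v$, let $\langle\cdot\rangle$ be the average with respect to $G$, and let $\e$ be the expectation over everything, including the replicas. Write $z^S=(z^l)_{l\in S}$.

We realize $vg$ as $W(v^2)$, where $W$ is a standard Brownian motion in $\Reals^N$ independent of $\nu$. For $0\leq T\leq v^2$ let
$$
\F_T=\sigma\bigl(\nu,\ W(s):s\leq v^2-T\bigr),\qquad
\F_{T,S}=\F_T\vee\sigma(z^S),
$$
and let $\xi=W(v^2)-W(v^2-T)$. These $\sigma$-algebras decrease in $T$. The vector $\xi$ is $N(0,TI)$ and independent of $\F_T$. For a tuple $x=(x^1,\ldots,x^m)$ of atoms of $\nu$, define
$$
w(x)=\prod_{l\leq m}G(\{x^l\}),\qquad p_T(x)=\e(w(x)\,|\,\F_T),\qquad a^T(x)=\nabla\log p_T(x),
$$
where the gradient is with respect to $W(v^2-T)$. Differentiating $w(x)$, we get
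$$
a_S^T:=a^T(z^S)=\e\Bigl(\sum_{l\in S}(z^l-\langle z\rangle)\,\Big|\,\F_{T,S}\Bigr).
$$
Thus $a_S^T$ is a reverse martingale in $T$, bounded by $2\,\#S$.

Given $\F_{T,S}$, the vector $\xi$ has density $w(z^S)/p_T(z^S)$ with respect to $N(0,TI)$. Gaussian integration by parts gives
\begin{equation}
\e(\xi\,|\,\F_{T,S})=Ta_S^T.
\label{mean}
\end{equation}
As $t$ decreases, $p_t(x)$ is a bounded martingale with differential $p_t(x)a^t(x)\cdot dW$. Applying It\^o's formula to $p_t(x)\log p_t(x)$ and summing over $x$, we get
\begin{equation}
I_S:=\e\log\frac{w(z^S)}{p_T(z^S)}=\frac12\int_0^T\e|a_S^t|^2\,dt.
\label{ito}
\end{equation}

Pass to a subsequence along which $\e|a_S^T|^2$ converges to a limit $\alpha_S(T)$ for every $S$ and every integer $T$. This limit decreases to some $\alpha_S$ as $T\to\infty$. Choose $T_k\leq v_k^2$ tending to infinity so slowly that $\e|a_S^{T_k}|^2\to\alpha_S$ for every $S$, and set
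$$
a(x)=a^{T_k}(x),\qquad a_S=a(z^S).
$$
From now on $T$ is an integer and $k$ is so large that $T\leq T_k$. In particular, the function $a(\cdot)$ is $\F_T$-measurable. In this subsection we write $o(1)$ for a quantity that tends to zero when first $k\to\infty$ and then $T\to\infty$, and we write $o(T)$ for $T\,o(1)$.

By the martingale property, (\ref{mean}) and (\ref{ito}),
\begin{equation}
\e|a_S^T-a_S|^2=o(1),\qquad
\e\,\xi\cdot a_S=T\,\e|a_S|^2,\qquad
I_S=\frac T2\e|a_S|^2+o(T).
\label{stable}
\end{equation}
Let $H_S=-\e\log p_T(z^S)$ be the conditional entropy of $z^S$ given $\F_T$. The difference $H_S-I_S$ equals $\#S$ times the expected entropy of $G$, so
\begin{equation}
I_S\leq H_S\leq I_S+O(1).
\label{HS}
\end{equation}

\begin{lemma}\label{L1}
Let $\Phi$ be an $\F_{T,S}$-measurable function on $\Reals^N$ with $\e|\Phi(0)|<\infty$, whose Lipschitz constant is at most a fixed number $L$. If $\xi'$ is $N(0,TI)$ and independent of everything else, then
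$$
\e\,\Phi(\xi-Ta_S)=\e\,\Phi(\xi')+o(T).
$$
\end{lemma}
\begin{proof}
Let $\Delta$ be the relative entropy of the law of $\xi$ given $\F_{T,S}$ with respect to $N(Ta_S,TI)$. By (\ref{stable}),
$$
\e\Delta=I_S-\e\,\xi\cdot a_S+\frac T2\e|a_S|^2=o(T).
$$
By Gaussian concentration in its entropic form \cite{BG}, the two conditional expectations of $\Phi$ differ by at most $L\sqrt{2T\Delta}$.
\end{proof}

For $y\in\Reals^N$ define
$$
\Lambda_m(y)=\log\sum_x p_T(x)\exp\Bigl(y\cdot a(x)-\frac T2|a(x)|^2\Bigr),
$$
where the sum is over all $m$-tuples of atoms. This function is $\F_T$-measurable and $2m$-Lipschitz. We have $\e\exp\Lambda_m(\xi)=1$, and hence $\e\Lambda_m(\xi)^+\leq 1$. For $\#X=m$, the logarithm of the term $x=z^X$ at $y=\xi$ is
$$
\eta_X=\log p_T(z^X)+\xi\cdot a_X-\frac T2|a_X|^2\leq\Lambda_m(\xi).
$$
By (\ref{stable}) and (\ref{HS}), $\e\eta_X=o(T)$. Since $\e\eta_X^+\leq 1$, it follows that
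\begin{equation}
\e|\eta_X|=o(T).
\label{eta}
\end{equation}

\begin{lemma}\label{L2}
Let $S\subset S'$ and $u=a_{S'}-a_S$. If $f$ is an $\F_{T,S}$-measurable vector bounded by a fixed constant, then $\e|u\cdot f|=o(1)$. Moreover, $\e(u\cdot a_X)^-=o(1)$ for any $X$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{L1} to $\Phi(y)=|y\cdot f|$, once with $S$ and once with $S'$. Since $\e\Phi(\xi')=O(\sqrt T)$, both $(\xi-Ta_S)\cdot f$ and $(\xi-Ta_{S'})\cdot f$ are $o(T)$ in $L^1$. This proves the first claim.

Next, let $m=\#X$ and apply Lemma \ref{L1} to $\Phi(y)=\Lambda_m(y+Ta_S)^+$, again with both sets. We get
$$
\e\Lambda_m(\xi-Tu)^+=\e\Lambda_m(\xi)^++o(T)=o(T).
$$
Keeping only the term $x=z^X$ gives $\Lambda_m(\xi-Tu)\geq\eta_X-Tu\cdot a_X$. The second claim now follows from (\ref{eta}).
\end{proof}

To prove (B) and (C) we need a finite $\F_T$-measurable set that carries most of the mass. For $0<\kappa<1$ let
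$$
\Gamma=\{x:\ x\mbox{ is an atom and }p_T(x)\geq\kappa\}.
$$
It has at most $1/\kappa$ elements, and Markov's inequality gives
\begin{equation}
\p(z^1\notin\Gamma)\leq\frac{H_{\{1\}}}{\log(1/\kappa)}\leq\frac{2T+O(1)}{\log(1/\kappa)}.
\label{Gamma}
\end{equation}
Let $D_n$ be the convex hull of $0$ and of the vectors $a(x)$, where $x$ runs over tuples of at most $n$ points of $\Gamma$. Let $\B_{n,M}$ be the convex hull of the vectors $a_S$ with $S\subset\{1,\ldots,M\}$ and $\#S\leq n$.

\begin{lemma}\label{L3}
For fixed $T,\kappa$ and $n$, we have $\p(D_n\subset\B_{n,M})\to 1$ as $M\to\infty$, uniformly in $k$.
\end{lemma}
\begin{proof}
Given $\F_T$, the function $\log G(\{x\})$ is $2$-Lipschitz in $\xi$. By Gaussian concentration,
$$
p_T(x)\,\e\bigl(G(\{x\})^{-1}\,|\,\F_T\bigr)\leq e^{4T}.
$$
Since $(1-s)^m\leq 1/(ms)$, the probability that some point of $\Gamma$ is missed by a block of $m$ replicas is at most $e^{4T}/(m\kappa^2)$. Using $n$ blocks, we see that with probability tending to one each point of $\Gamma$ occurs at least $n$ times among $z^1,\ldots,z^M$. On this event $D_n\subset\B_{n,M}$.
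\end{proof}

\begin{lemma}\label{L4}
Let $S_1,\ldots,S_j$ have size at most $n$, let $S$ be their union, and let $c=j^{-1}(\sum_i a_{S_i}-a_S)$. Then
$$
\lim_{M\to\infty}\limsup_{k\to\infty}\e\dist(c,\B_{n,M})=0.
$$
\end{lemma}
\begin{proof}
Using (\ref{Gamma}), choose $\kappa$ depending on $T$ and $n$, but not on $k$, so that $ne^{40n^2T}\p(z^1\notin\Gamma)\leq 1$. Let $c+b$ be the point of $D_n$ closest to $c$. The vector $b$ is $\F_{T,S}$-measurable, $|b|\leq|c|\leq 4n$, and
\begin{equation}
b\cdot y\geq b\cdot c+|b|^2\quad\mbox{for all }y\in D_n.
\label{sep}
\end{equation}
By Lemma \ref{L3}, it is enough to prove that $\e|b|^2=o(1)$. Let $\tilde\xi=\xi-Tb$, and let $\tilde H$ be the conditional entropy of $z^S$ given $\F_T$ and $\tilde\xi$. We will bound $\tilde H$ from both sides.

The mutual information $H_S-\tilde H$ is at most the expected relative entropy of the law of $\tilde\xi$ given $\F_{T,S}$ with respect to $N(0,TI)$. The latter equals $I_S-\e\,\xi\cdot b+\frac T2\e|b|^2$. By (\ref{mean}), (\ref{stable}) and (\ref{HS}),
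\begin{equation}
\tilde H\geq T\,\e\, b\cdot a_S-\frac T2\e|b|^2+o(T).
\label{lower}
\end{equation}

On the other hand, $\tilde H$ is at most the sum of the conditional entropies of the $z^{S_i}$. Let $m_i=\#S_i$. The terms in the sum defining $\Lambda_{m_i}(\tilde\xi)$, once normalized, form a probability distribution on $m_i$-tuples that depends only on $\F_T$ and $\tilde\xi$. Bounding each entropy by the cross entropy with this distribution, we get
\begin{equation}
\tilde H\leq\sum_{i\leq j}\e\bigl(\Lambda_{m_i}(\tilde\xi)-\eta_{S_i}+Tb\cdot a_{S_i}\bigr).
\label{upper}
\end{equation}
Let $\tau_i$ be the part of the sum $\exp\Lambda_{m_i}(\xi)$ that comes from tuples not contained in $\Gamma$. Then $\e\tau_i\leq n\p(z^1\notin\Gamma)$. For tuples in $\Gamma$ we can use (\ref{sep}) with $y=a(x)$, and for the other tuples (\ref{sep}) fails by at most $40n^2$. Therefore
$$
\Lambda_{m_i}(\tilde\xi)\leq-T(b\cdot c+|b|^2)+\log\bigl(e^{\Lambda_{m_i}(\xi)}+e^{40n^2T}\tau_i\bigr).
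$$
By Jensen's inequality, the last term has expectation at most $\log 2$. Substituting into (\ref{upper}) and using (\ref{eta}) and the definition of $c$, we obtain
$$
\tilde H\leq T\,\e\, b\cdot a_S-jT\,\e|b|^2+o(T).
$$
Together with (\ref{lower}) this gives $(j-1/2)\e|b|^2\leq o(1)$.
\end{proof}

\begin{lemma}\label{L5}
For any $n$ and $\delta>0$ there exist $J$ and $M$ such that, for all large $k$, the following holds with probability at least $1-\delta$. There are vectors $y^l\in z^l-J\B_{1,M}$, $l\leq n$, with
\begin{equation}
|y^l|\leq 2,\qquad |y^l-y^1|\leq\delta,\qquad |y^l\cdot a_{\{l\}}|\leq\delta.
\label{common}
\end{equation}
\end{lemma}
\begin{proof}
Consider $\F_T$-measurable vector-valued functions on the atoms, with the scalar product $(f,f')=\e f(z^1)\cdot f'(z^1)$, and the Markov operator
$$
\Pi f(x)=\e\bigl(f(z^2)\,|\,\F_T,\ z^1=x\bigr).
$$
Since $(f,\Pi f')=\e\langle f\rangle\cdot\langle f'\rangle$, this operator is self-adjoint and $0\leq\Pi\leq 1$. If $\iota(x)=x$ then, on single atoms, $a^T=(1-\Pi)\iota$. Fix $J$ and let $r^l=(\Pi^J\iota)(z^l)$, so that $|r^l|\leq 1$. By the spectral theorem,
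\begin{equation}
\e|r^1-r^2|^2=2\bigl(\iota,\Pi^{2J}(1-\Pi)\iota\bigr)\leq\frac1J.
\label{r1}
\end{equation}
We have $z^l-r^l=\sum_{i<J}(\Pi^ia^T)(z^l)$, and $\Pi^i(a1_\Gamma)$ takes values in $D_1$. Choosing $\kappa$ so that $\p(z^1\notin\Gamma)\leq 1/T$, we get
\begin{equation}
\e\dist(z^l-r^l,JD_1)\leq J\,\e|a^T_{\{1\}}-a_{\{1\}}|+2J/T=o(1).
\label{r2}
\end{equation}

Let $\phi^l=r^l\cdot a_{\{l\}}$, so that $|\phi^l|\leq 2$. For $l=1,2$, Lemma \ref{L2} shows that $\phi^l=r^l\cdot a_{\{1,2\}}+o(1)$ in $L^1$. Hence $\e|\phi^1-\phi^2|\leq 4J^{-1/2}+o(1)$ by (\ref{r1}). Using the formula for $a^T_{\{1\}}$ and then the symmetry between the replicas,
\begin{align}
\e(\phi^1)^2&=\e\,\phi^1r^1\cdot(z^1-z^2)+o(1)\nonumber\\
&=\e\,(\phi^1r^1-\phi^2r^2)\cdot z^1+o(1)\leq 6J^{-1/2}+o(1).
\label{r3}
\end{align}
Now take $J$ large, then $T$ large, and then $M$ large as in Lemma \ref{L3}. Let $y^l$ be the point of $z^l-J\B_{1,M}$ closest to $r^l$. The claim follows from (\ref{r1}), (\ref{r2}), (\ref{r3}) and Markov's inequality.
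\end{proof}

\begin{proof}[Proof of Theorem \ref{Th4}]
The scalar products of the vectors $z^l$ and $a_S$ form a countable array, each entry of which is bounded uniformly in $k$. Along a further subsequence this array converges in law. Every realization of the limit is positive semidefinite, so it is the Gram array of vectors in a Hilbert space. We denote them again by $z^l$ and $a_S$.

The vectors $a_S$ do not depend on $T$. Therefore Lemma \ref{L2}, with $f=a_X$ when $X\subset S$, gives (A) almost surely in the limit. The distance in Lemma \ref{L4} is a bounded continuous function of finitely many entries of the array, which gives (B).

The event in Lemma \ref{L5} is a closed condition on finitely many entries, so it has probability at least $1-\delta$ in the limit. Take $\delta=2^{-n}$. By the Borel--Cantelli lemma, almost surely for all large $n$ there are vectors $y_n^l$, $l\leq n$, that satisfy (\ref{common}), with $z^l-y_n^l$ in the cone generated by the $a_{\{l'\}}$. Let $r$ be a weak limit point of $(y_n^1)$. Along the same subsequence, $y_n^l\to r$ weakly for every $l$. Since closed convex cones are weakly closed, $r$ satisfies (C).
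\end{proof}

\subsection{The geometry of an admissible family.}

Let $(a_S)$ be admissible. Let $\HH$ be its closed linear span, $\C$ the closed convex cone that it generates, and
$$
\C^*=\{b\in\HH:\ b\cdot y\geq 0\mbox{ for all }y\in\C\}.
$$
Write $u(X|S)=a_{X\cup S}-a_S$. By (A), $u(X|S)\in\C^*$, and in particular $\C\subset\C^*$. By (B), $a_X-u(X|S)\in\C$. The scalar product of these two vectors is nonnegative, so
\begin{equation}
|u(X|S)|\leq|a_X|.
\label{ubound}
\end{equation}
Let $L_S$ be the orthogonal complement in $\HH$ of all the vectors $u(X|S)$ with $S$ fixed, and let $P_S$ be the orthogonal projection onto $L_S$. By (A), $a_X\in L_S$ for $X\subset S$. Consequently $P_Sa_{X\cup S}=a_S$ for every $X$.

The first lemma combines (B) with Maurey's sampling argument.

\begin{lemma}\label{L6}
Let $b\in\HH$, and let $\mu$ be the minimum of $b\cdot y'$ over $y'\in\B_n$. Suppose that $y\in n\B_n$ and $b\cdot y=n\mu$. Then for any $\eps>0$ there is a set $X$ such that
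$$
|y-P_Xy|\leq\eps,\qquad b\cdot a_X\leq\eps,\qquad b\cdot u(X|S)\leq\eps-\mu\ \mbox{ whenever }\#S\leq n.
$$
\end{lemma}
\begin{proof}
Fix $j$ with $2n^2/\sqrt j\leq\eps/8$. Choose a random set $S_1$ of size at most $n$, taking finitely many values, with $n\e a_{S_1}$ so close to $y$ that
$$
|n\e a_{S_1}-y|\leq\eps/8,\qquad \e(b\cdot a_{S_1}-\mu)\leq\eps/(4j).
$$
For independent copies $S_1,\ldots,S_j$, the two nonnegative quantities
$$
\Bigl|y-\frac nj\sum_{i\leq j}a_{S_i}\Bigr|\qquad\mbox{and}\qquad\sum_{i\leq j}(b\cdot a_{S_i}-\mu)
$$
have expectations at most $\eps/4$. Fix a realization for which both are at most $\eps$, and let $X=\bigcup_iS_i$. The first claim holds because $a_{S_i}\in L_X$. Applying (B) to $S_1,\ldots,S_j$ and then to $S,S_1,\ldots,S_j$, we get
$$
b\cdot\Bigl(\sum_ia_{S_i}-a_X\Bigr)\geq j\mu,\qquad
b\cdot\Bigl(\sum_ia_{S_i}-u(X|S)\Bigr)\geq(j+1)\mu,
$$
which gives the other two claims.
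\end{proof}

We call a self-adjoint operator $K$ on $\HH$ \emph{sweeping} if
$$
0\leq K\leq 1,\qquad K\C\subset\C,\qquad(1-K)\C\subset\C^*.
$$
The zero operator is sweeping. Sweeping operators form a convex set that is sequentially compact in the weak operator topology. We will use three more facts.

First, if $K$ is sweeping then so is the orthogonal projection $P$ onto its fixed vectors, and $P\leq K$. Indeed, $K^j\to P$ strongly and $1-K^j=\sum_{i<j}(1-K)K^i$.

Second, if $P$ and $P'$ are sweeping projections, then so is the projection $P\wedge P'$ onto the intersection of their ranges. This is the first fact applied to $(P+P')/2$.

Third, if $P$ is a sweeping projection and $y,y'\in\C$, then $(1-P)y\cdot(1-P)y'\geq 0$, and therefore
\begin{equation}
|(1-P)y|\leq|(1-P)(y+y')|.
\label{acute}
\end{equation}

\begin{lemma}\label{L7}
Each $P_S$ is sweeping, and $|P_Sa_X|^2\leq a_S\cdot a_X$ for all $S$ and $X$.
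\end{lemma}
\begin{proof}
Let $\mathcal D\subset\C^*$ be the closed convex cone generated by the vectors $u(X|S)$. To see that $P_S$ is sweeping, it is enough to show that $\C$ is contained in the orthogonal sum $(\C\cap L_S)+\mathcal D$, which is a closed convex cone. By the separation theorem, we must show that any $x\in\HH$ whose scalar products with $\C\cap L_S$ and with $\mathcal D$ are nonnegative belongs to $\C^*$.

Let $y$ and $y_n$ be the points closest to $-x$ in $\C$ and in $n\B_n$, respectively. The sets $n\B_n$ increase and their union is dense in $\C$, so $y_n\to y$. The scalar product with $b_n=x+y_n$ is minimized over $n\B_n$ at $y_n$, and $\mu_n=b_n\cdot y_n/n\to 0$. For $n\geq\#S$, let $X$ be given by Lemma \ref{L6} with $\eps=1/n$. Since $x\cdot u(X|S)\geq 0$,
$$
y_n\cdot u(X|S)\leq b_n\cdot u(X|S)\leq 1/n-\mu_n.
$$
For any set $Y$, the vector $u(Y|S\cup X)=u(Y\cup S|X)-u(S|X)$ is orthogonal to $L_X$. Hence, by (A) and (\ref{ubound}),
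\begin{align*}
0\leq y_n\cdot u(Y|S)&\leq y_n\cdot u(X\cup Y|S)\\
&=y_n\cdot u(X|S)+y_n\cdot u(Y|S\cup X)\leq\frac{1+|a_Y|}{n}-\mu_n.
\end{align*}
Letting $n\to\infty$ shows that $y\in\C\cap L_S$. Then $0\leq x\cdot y=-|y|^2$. So $y=0$, which means that $x\in\C^*$.

Finally, since $P_Sa_X\in\C$ and $a_{X\cup S}-a_X\in\C^*$,
$$
|P_Sa_X|^2=a_X\cdot P_Sa_X\leq a_{X\cup S}\cdot P_Sa_X=a_S\cdot a_X.\qedhere
$$
\end{proof}

Now fix a finite set $Z$ and write $a=a_Z$. In the next two lemmas, $P_0\leq P_Z$ is a sweeping projection with range $L_0$, and $\C_0$ is the closure of $\C+L_0$. The next lemma is the key step. It produces new sweeping projections as limits of the $P_X$.

\begin{lemma}\label{L8}
Let $x\in L_Z$ and $\delta>0$. Let $y$ be the point of $\C_0$ closest to $x-\delta a$, and let $p=(x-y)/\delta$. Then there is a sweeping projection $P\geq P_0$ such that $Py=y$ and $|Pa|\leq|p|$.
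\end{lemma}
\begin{proof}
Let
$$
e_n=n\sum_{S\subset\{1,\ldots,n\}}P_0a_S\in\C\cap L_0.
$$
Then $e_n-e_i\in\C$ for $n\geq i$, and the increasing sets $\C-e_n$ have a dense union in $\C_0$. Choose integers $m_n$ so large that the distance from $y$ to $m_n\B_{m_n}-e_n$ tends to zero. Let $y_n$ be the point of this subset of $\C_0$ closest to $x-\delta a$. Then $y_n\to y$, and $p_n=(x-y_n)/\delta\to p$.

The scalar product with $a-p_n$ is minimized over $m_n\B_{m_n}$ at $\tilde y_n=y_n+e_n$. By Lemma \ref{L6}, there is a set $X_n$ such that, with $Q_n=1-P_{X_n}$,
\begin{equation}
|Q_n\tilde y_n|\leq 1/n,\qquad a\cdot a_{X_n}\leq p_n\cdot a_{X_n}+1/n.
\label{cover}
\end{equation}
Since $x$ and $e_n$ belong to $L_Z$, we have $(1-P_Z)p_n=-(1-P_Z)\tilde y_n/\delta\in-\C^*$. By Lemma \ref{L7},
$$
p_n\cdot a_{X_n}\leq p_n\cdot P_Za_{X_n}\leq|p_n|\,(a\cdot a_{X_n})^{1/2}.
$$
Together with (\ref{cover}) this gives $\limsup_n a\cdot a_{X_n}\leq|p|^2$. Using Lemma \ref{L7} again,
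\begin{equation}
\limsup_{n\to\infty}|P_{X_n}a|^2\leq|p|^2.
\label{small}
\end{equation}

Next we show that $Q_n$ tends to zero on $L_0$ and at $y$. By (\ref{cover}), $|Q_ne_n|\leq|y_n|+1/n$ is bounded. For fixed $S$ and large $n$ we have $e_n-nP_0a_S\in\C$, so (\ref{acute}) gives $|Q_nP_0a_S|=O(1/n)$. Thus $Q_n\to 0$ strongly on $L_0$. For $n\geq i$, the vector $y_i+e_n$ is the sum of $\tilde y_i\in\C$ and $e_n-e_i\in\C$. By (\ref{acute}) and (\ref{cover}),
$$
|Q_n\tilde y_i|\leq|Q_n(y_i+e_n)|\leq|y_i-y_n|+1/n.
$$
Since $Q_ne_i\to 0$, we get $\limsup_n|Q_ny|\leq 2|y_i-y|$ for every $i$, so $Q_ny\to 0$.

Let $K$ be a limit point of $(P_{X_n})$ in the weak operator topology. It is sweeping, it fixes $y$ and every vector of $L_0$, and $a\cdot Ka\leq|p|^2$ by (\ref{small}). Take $P$ to be the projection onto the fixed vectors of $K$.
\end{proof}

We now iterate this step. The iteration is the implicit Euler scheme for the gradient flow of $y\mapsto a\cdot y$ on $\C_0$.

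\begin{lemma}\label{L9}
Let $P_1$ be a sweeping projection with $P_0\leq P_1\leq P_Z$, let $x\in\C$ satisfy $P_1x=x$, and let $\eps>0$. Then there are sweeping projections
$$
P_1=P^{(0)}\geq P^{(1)}\geq\cdots\geq P^{(m)}\geq P_0
$$
such that $|P^{(m)}a-P_0a|\leq\eps$, and $x-P^{(m)}x$ is within $\eps$ of the linear span of the vectors $P^{(i)}a$.
\end{lemma}
\begin{proof}
Let $m$ be large and let $\delta=m^{-3/4}$. Set $y_0=x$, let $y_{i+1}$ be the point of $\C_0$ closest to $y_i-\delta a$, and let $p_i=(y_i-y_{i+1})/\delta$.

Suppose that $P^{(i)}\geq P_0$ has been constructed and fixes $y_i$. The point $y_{i+1}$ is the unique minimizer over $\C_0$ of
$$
\tfrac12|y-y_i|^2+\delta\,a\cdot y.
$$
The projection $P^{(i)}$ preserves $\C_0$. It increases neither term, because $(1-P^{(i)})\C_0\subset\C^*$ and $a\in\C$. So it also fixes $y_{i+1}$. Let $P$ be given by Lemma \ref{L8} applied to $y_i$, and set $P^{(i+1)}=P^{(i)}\wedge P$. Then $P^{(i+1)}\geq P_0$ fixes $y_{i+1}$, and $|P^{(i+1)}a|\leq|p_i|$.

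The optimality of $y_{i+1}$, tested against $y_i\in\C_0$, gives $|p_i|^2\leq a\cdot p_i=P^{(i)}a\cdot p_i$. Therefore
$$
|p_i-P^{(i)}a|^2\leq|P^{(i)}a|^2-|p_i|^2\leq|P^{(i)}a|^2-|P^{(i+1)}a|^2.
$$
The right hand side telescopes, and the Cauchy--Schwarz inequality yields
\begin{equation}
x=y_m+\delta\sum_{i<m}P^{(i)}a+q,\qquad|q|\leq\delta\sqrt m\,|a|=m^{-1/4}|a|.
\label{euler}
\end{equation}
Applying $1-P^{(m)}$ to (\ref{euler}) shows that $x-P^{(m)}x$ is within $|q|$ of the required span.

Finally, let $d=(P^{(m)}-P_0)a$. We have $d\cdot y_m=a\cdot(1-P_0)y_m\geq 0$ and $d\cdot P^{(i)}a=|d|^2$. Taking the scalar product of (\ref{euler}) with $d$ gives $m^{1/4}|d|\leq|x|+|q|$. Both claims follow for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th5}]
By a chain we mean a finite sequence of sweeping projections $P_Z=P_1\geq\cdots\geq P_s$. We put $P_{s+1}=0$ and let $V$ be the linear span of $P_1a,\ldots,P_sa$.

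{\it Step 1.} We show that for any $\eps>0$ there is a chain with $\dist(a_X,V)<\eps$ for all $X\subset Z$. We treat these finitely many vectors one at a time, starting from the chain that consists of $P_Z$ alone. Suppose that a chain works for some of them, and let $x=a_X$ be the next one.

Fix $\eta>0$ and put $P_1'=P_Z$. For $i=1,\ldots,s$ in turn, apply Lemma \ref{L9} with lower projection $P_{i+1}$, upper projection $P_i'$, vector $P_i'x$ and precision $\eta$. Denote the last projection that it produces by $P_{i+1}'$. Since $P'_{i+1}\geq P_{i+1}$, the procedure can be continued. Joining all these sequences, we get a new chain with span $V'$.

We have $|P_i'a-P_ia|\leq\eta$ for all $i\leq s+1$. So, for small $\eta$, the new chain still works for the earlier vectors. Moreover, $x-P'_{s+1}x$ is within $s\eta$ of $V'$. Since $a-x\in\C^*$ and $P'_{s+1}x\in\C$,
$$
|P'_{s+1}x|^2=x\cdot P'_{s+1}x\leq a\cdot P'_{s+1}x\leq|P'_{s+1}a|\,|P'_{s+1}x|\leq\eta\,|P'_{s+1}x|.
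$$
Thus $\dist(x,V')\leq(s+1)\eta$, which completes the induction.

{\it Step 2.} For any chain, the vectors
$$
(P_i-P_{i+1})a=(1-P_{i+1})P_ia,\qquad i\leq s,
$$
are mutually orthogonal, span $V$ and belong to $\C^*$. After discarding the zero vectors and normalizing, they form an orthonormal basis of $V$. In this basis, the projection onto $V$ of any element of $\C$ has nonnegative coordinates.

Any finitely many elements of $\C$ can be approximated by nonnegative combinations of the vectors $a_X$, $X\subset Z$, for a large set $Z$. By Step 1, they are arbitrarily close to their projections onto a suitable $V$. Their Gram matrix is therefore a limit of completely positive matrices, and it is itself completely positive.
\end{proof}

\subsection{The main results.}

We use the standard mapping property of Poisson processes with power law intensity, see Chapter 2 of \cite{Pbook}.

\begin{proof}[Proof of Theorem \ref{Th1}]
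Suppose that, for some $n$ and $\eps$, (\ref{main}) fails along a sequence of measures $\nu$ and strengths $v\to\infty$. For each of them, let $(u_\alpha,x_\alpha)$ be a Poisson process with intensity $u^{-3/2}du\,d\nu(x)$, independent of $g$. Let $\tilde\nu$ be the probability measure proportional to $\sum_\alpha u_\alpha\delta_{x_\alpha}$.

Given $g$, the points $(u_\alpha e^{2vg\cdot x_\alpha},x_\alpha)$ form a Poisson process with intensity $u^{-3/2}du\,e^{vg\cdot x}d\nu(x)$. Hence, given $g$, the measure $\tilde\nu_{2v}$ has the law of $\sum_\alpha w_\alpha\delta_{y_\alpha}$, where the $y_\alpha$ are i.i.d.\ from $\nu_v$ and $(w_\alpha)$ is an independent Poisson--Dirichlet sequence with parameter $1/2$. The expected entropy of these weights is a finite constant, so Theorem \ref{Th4} applies to $\tilde\nu_{2v}$.

With some probability $c_n>0$, depending only on $n$, the first $n$ replicas from $\tilde\nu_{2v}$ have distinct labels $\alpha$. Conditionally on this event they are distributed as replicas from $\nu_v$. Therefore the limiting array in Theorem \ref{Th4} satisfies $\dist(R^n,\CP_n)\geq\eps$ with probability at least $c_n\eps$.

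On the other hand, by (C),
$$
z^l\cdot z^{l'}=|r|^2+(z^l-r)\cdot(z^{l'}-r).
$$
The first term is a constant nonnegative matrix, and the second is completely positive by Theorem \ref{Th5}. So $R^n\in\CP_n$ almost surely, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th3}]
Theorem \ref{Th1} extends to measures on the unit ball of $\ell^2$. Indeed, we can project onto the first $N$ coordinates and let $N\to\infty$, since the unnormalized densities converge in $L^1(\p\otimes\nu)$. Apply it, conditionally on $G$, to the measure $\nu$ proportional to $e^{-v^2|z|^2/2}dG(z)$, and let $v\to\infty$. By stochastic stability, replicas from $G$ satisfy $R^n\in\CP_n$ for all $n$, almost surely.

Fix such a realization. Write $R^n=\sum_iq_iq_i^{\mathsf T}$ with nonzero $q_i\in\Reals_+^n$, and extend the $q_i$ by zeros to infinite sequences. Let
$$
s_i^2=\sum_l2^{-l}q_i(l)^2,\qquad\rho_n=\sum_is_i^2\,\delta_{q_i/s_i}.
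$$
The measures $\rho_n$ have mass at most one and live on the compact set $\prod_l[0,2^{l/2}]$. Any weak limit point $\rho$ satisfies $\int q(l)q(l')\,d\rho(q)=z^l\cdot z^{l'}$ for all $l,l'$. Map $z^l$ to the $l$th coordinate function. The replicas are dense in the support of $G$, so this map extends by continuity, which proves the first claim.

For the converse, let $Q$ be the Gram matrix of unit vectors $\phi_1,\ldots,\phi_n\in\Reals_+^d$. After changing $Q$ by at most $\eps$, we may assume that they all have the same $\ell^1$ norm $s$. To arrange this, replace $\phi_l$ by $(\sqrt{1-\eps'}\,\phi_l,\sqrt{\eps'}\,\psi_l)$ with $\eps'=\min(\eps,1)$. Here $\psi_l$ is a unit vector in $\Reals_+^{d'}$, whose $\ell^1$ norm can be given any value in $[1,\sqrt{d'}]$, and $d'$ is large.

Let $\zeta>0$ be smaller than all the nonzero coordinates $\phi_l(i)$. For each coordinate $i$, take an independent Poisson process $(u_{i,\alpha})_{\alpha\geq 1}$ with intensity $u^{-1-\zeta}du$. Let $(\mathbf e_{i,\alpha})$ be an orthonormal system in $\ell^2$. For each $l\leq n$ and each choice of indices $\alpha_i$, for $i$ in the support of $\phi_l$, put the mass
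$$
\prod_iu_{i,\alpha_i}^{\phi_l(i)}\qquad\mbox{at the unit vector}\qquad\sum_i\phi_l(i)\,\mathbf e_{i,\alpha_i}.
$$
The total mass is finite because $\phi_l(i)>\zeta$. Let $G$ be the normalized measure.

The change of density $e^{vg(z)}$ multiplies each $u_{i,\alpha}$ by $e^{vg(\mathbf e_{i,\alpha})}$. Up to relabelling, this has the same effect in law as multiplying each of them by $e^{\zeta v^2/2}$. The latter operation multiplies all the masses by the same factor $e^{\zeta v^2s/2}$. So $G$ is stochastically stable. The $n$ atoms with all $\alpha_i=1$ have the same Gram matrix as $\phi_1,\ldots,\phi_n$, and they are sampled with positive probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th2}]
Let $G$ be the purely atomic measure just constructed, and let $2c=\e\, G^{\otimes n}\{\|R^n-Q\|\leq\eps\}>0$. By stochastic stability, this probability does not change after a tilt of any strength $v$. So, for each $v$, there is a realization $\nu$ of $G$ with $\e\,\nu_v^{\otimes n}\{\|R^n-Q\|\leq\eps\}\geq 2c$. Restrict $\nu$ to its first $m$ atoms and normalize. As $m\to\infty$, the tilted measures converge to $\nu_v$ in total variation almost surely. For large $m$ the probability is therefore at least $c$.
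\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor1}]
Fix $\eps>0$ and let $v=v_0(n,\eps)$. Replace $h_i$ by $h_i+vg_i/\sqrt N$. Then Theorem \ref{Th1} applies conditionally on $(h_i)$, with $z=\sigma/\sqrt N$. By Lemma \ref{L10} below and the subadditivity of the squared Hellinger distance, the laws of the two fields are at squared Hellinger distance $N\cdot o(v^2/N)=o(1)$. Hence their total variation distance tends to zero. For the original field, the probability that the distance to $\CP_n$ exceeds $\eps$ is thus at most $\eps+o(1)$.
\end{proof}

\appendix

\section{Adding a small Gaussian variable.}

We include the elementary estimate used in Corollary \ref{Cor1}. Let $U_t$ denote convolution with the $N(0,t)$ density.

\begin{lemma}\label{L10}
If $f$ is a probability density with $\sqrt f\in H^1(\Reals)$, then $\|\sqrt{U_tf}-\sqrt f\|_2^2=o(t)$ as $t\to 0$.
\end{lemma}
\begin{proof}
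Let $s=\sqrt f$. Plancherel's formula and dominated convergence give $\|U_ts-s\|_2^2=o(t)$. Define $V_t=U_t(s^2)-(U_ts)^2$. Then
$$
\bigl(\sqrt{U_tf}-U_ts\bigr)^2=V_t\,\theta_t,\qquad\mbox{where }\
\theta_t=\frac{V_t}{(\sqrt{U_tf}+U_ts)^2}\in[0,1].
$$
Since $s$ is bounded and continuous, $\theta_t\to 0$ on $\{s>0\}$. By the Gaussian Poincar\'e inequality, $V_t\leq t\,U_t((s')^2)$. The function $U_t((s')^2)$ converges in $L^1$ to $(s')^2$, which vanishes almost everywhere on $\{s=0\}$. Hence $\int V_t\theta_t=o(t)$, and the triangle inequality finishes the proof.
\end{proof}

\end{document}
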